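# One Comparison Path Suffices: A Short Proof that DAG-ECBS Keeps Its Heuristics $w$-Admissible

Claude

*Autonomous unpublished manuscript*

## Abstract

Windowed solvers for Multi-Agent Path Finding (MAPF) plan $W$ steps at a time and can learn heuristic values to escape deadlock. The main theorem of Zhang et al. (2025) says that their bounded suboptimal solver, DAG-ECBS, keeps every agent group's heuristic at most $w$ times the group's optimal cost. We give a simpler proof of this theorem for all $w\ge1$ and $W\ge1$. It follows one fixed solution through the search and handles both of the solver's update rules with a single chain of three inequalities. We then deduce completeness when each plan is executed to its end and overlapping heuristic penalties are combined by taking the largest disjoint sum. Some condition on execution is needed. For every $W\ge2$ and $1\le w<(W+2)/(W+1)$, executing only the first step of each plan deadlocks on a solvable two-agent instance.

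## 1 Introduction

Robots that share a floor must reach their destinations without running into each other. Multi-Agent Path Finding (MAPF) is the discrete version of this task. When time is short, a planner can resolve collisions for only the next $W$ timesteps, move the agents, and plan again. The risk is that the agents repeat the same short-sighted decisions forever.

The WinC-MAPF framework (Veerapaneni et al. 2024) counters this by raising the heuristic values of configurations that groups of agents have visited. It calls for an optimal windowed planner. Zhang et al. (2025) replace that planner with the bounded suboptimal Dynamic Agent Grouping ECBS (DAG-ECBS). Their Theorem 1 states that every group's heuristic stays *$w$-admissible*:

$$h(\mathcal C_{Gr})\le w\cdot h^*(\mathcal C_{Gr}).$$

Our main contribution is a simpler proof of this theorem at full strength (Theorem 1, Appendix B.1). The original proof analyzes the states that minimize the planner's queues, and then treats the intermediate steps of a plan by a second argument. We compare the planner's output with one solution fixed in advance. This removes the analysis of the minimizers and makes the second argument unnecessary.

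We also examine the step from this theorem to completeness, which Zhang et al. only sketch. We prove completeness when whole plans are executed and overlapping penalties are combined by their largest disjoint sum (Theorem 2). Zhang et al. assert completeness when just the first step of each plan is executed. For $W=1$ these execution rules coincide. For each $W\ge2$ the assertion is false, already at $w=1$ (Proposition 3).

## 2 Preliminaries

### 2.1 Problem Formulation

Agents move on a finite undirected graph, and each has a goal vertex that it could reach if it were alone. In one timestep an agent waits or crosses an edge. Two agents collide if they share a vertex or swap vertices. As in Zhang et al. (2025), each step costs an agent 1, except that waiting at its goal is free.

A *group* is a nonempty set of agents, and a *configuration* $\mathcal C$ of a group lists their distinct locations $\mathcal C_i$. A *solution* from $\mathcal C$ is a collision-free path $\pi=(\pi^0,\pi^1,\dots)$ that takes the group from $\mathcal C$ to its goals, with all other agents removed. We pad solutions with free waits, so $\pi^W$ is always defined. Superscripts are times, subscripts are agents or groups, and $c(\cdot)$ is the total cost of a path.

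Let $h^*(\mathcal C)$ be the least cost of a solution from $\mathcal C$, or $\infty$ if there is none. Let $h_i^{BD}$ be the distance to agent $i$'s goal, and let $h^{BD}(\mathcal C)=\sum_i h_i^{BD}(\mathcal C_i)$.

### 2.2 Related MAPF Works

Conflict-Based Search (CBS) resolves collisions by branching in a Constraint Tree (CT) (Sharon et al. 2015). ECBS (Barer et al. 2014) uses focal search (Pearl and Kim 1982) both in the tree and for single agents. We borrow their standard observation that branching never loses a solution.

Heuristic penalties and heuristic conflicts are due to Veerapaneni et al. (2024). The closest work is Zhang et al. (2025), which contains the algorithm, the statement of Theorem 1, and the only earlier proof of it that we know. Other planners obtain completeness by keeping one search alive across iterations (Liang et al. 2025) or by carrying a full backup plan (Li, Zhang, and Zardini 2026).

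### 2.3 Related Single Agent Works

Induction over heuristic updates, and the argument that bounded learning forces termination, come from LRTA\* (Korf 1990). Ishida and Shimbo (1996) study its weighted form. Finding an open state on a fixed path is the classical device of Hart, Nilsson, and Raphael (1968). Updates that subtract the cost of a prefix appear in RTAA\* (Koenig and Likhachev 2006). Thomas and Ruml (2026) study how completeness depends jointly on learning and on commitment to actions, which is the issue in Section 4.

### 2.4 Dynamic Agent Grouping ECBS

This section specifies the algorithm. We use no result of Zhang et al. in our proofs. Fix a weight $w\ge1$ and a window $W\ge1$.

**Heuristic Penalties:** The algorithm stores a set of *penalties*, initially empty. A penalty is a pair $(X,p)$, where $X$ is a configuration of some group and $p>0$. Its *value* is $w\,h^{BD}(X)+p$. It *matches* $\mathcal C$ if $X$ is the restriction of $\mathcal C$ to that group.

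**Definition 1 (Estimate).** An *estimate* of $\mathcal C$ is a number $w\,h^{BD}(\mathcal C)+\sum p$, where the sum runs over some set of stored penalties that match $\mathcal C$ and have pairwise disjoint groups.

The heuristic $h(\mathcal C)$ is an estimate of $\mathcal C$. When matching penalties overlap, an implementation must choose which ones to count. Theorem 1 covers every choice.

**Low-Level Search:** The subroutine Group-ECBS plans $W$ steps for one group from $\mathcal C^0$, unconstrained by other groups. For agent $i$ it searches the states (location, time) allowed by the current constraints. The queue of open states is called Anchor. A state enters Anchor when it is first reached and whenever its cost $g$ improves, and it leaves when it is expanded.

Let $\ell_i$ be the minimum of $g+h_i^{BD}$ over Anchor. The search selects any state in Anchor with $g+w\,h_i^{BD}\le w\,\ell_i$. If the state has time $W$, the search returns its path and the current $\ell_i$. Otherwise the state is expanded.

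**High-Level Search:** A CT node $n$ holds constraints, and the root holds none. For each agent it also holds a path and a bound $\ell_i(n)$, computed at $n$ or inherited from an ancestor. A penalty $(X,p)$ is *forced* at $n$ if the constraints require its agents to be at $X$ at time $W$. The node is charged a sum $h_p(n)$ of forced penalties with disjoint groups.

A node is *conflict-free* if its paths $\mathcal C^{0:W}$ have no collision and its charge accounts for the heuristic at their end, that is, $h(\mathcal C^W)=w\,h^{BD}(\mathcal C^W)+h_p(n)$. Other nodes are split in one of two ways:

- A collision gives two children, each forbidding one agent's part in it.
- A *heuristic conflict*, meaning an unforced penalty $(X,p)$ that matches $\mathcal C^W$, gives one child that forces it. For each of its agents $i$, it also gives a child that forbids $X_i$ at time $W$.

A child is dropped only if a low-level search runs out of states. The high-level Anchor consists of the remaining unsplit nodes. The search selects any node $n'$ in Anchor whose paths pass the focal test

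$$c(\mathcal C^{0:W})+w\,h^{BD}(\mathcal C^W)+h_p(n')\;\le\;\min_{n\in\text{Anchor}}\Big(h_p(n)+w\sum_i\ell_i(n)\Big).\tag{1}$$

It returns the paths if $n'$ is conflict-free, and splits $n'$ otherwise. For the returned plan, the left side of Eq. 1 equals

$$V:=c(\mathcal C^{0:W})+h(\mathcal C^W).$$

**Dynamic Grouping:** Each iteration starts with singleton groups and plans each one with Group-ECBS. Groups are merged and replanned if their plans collide, or if a penalty matching their end locations involves more than one of them.

**Heuristic Update:** For each final group, with plan $\mathcal C^{0:W}$, let $U=\max(h(\mathcal C^0),V)$. For $0\le t<W$ the algorithm sets

$$h(\mathcal C^t)\leftarrow\max\big(h(\mathcal C^t),\;U-w\,c(\mathcal C^{0:t})\big).\tag{2}$$

If the right side exceeds $w\,h^{BD}(\mathcal C^t)$, it is stored as the value of the penalty on $\mathcal C^t$, replacing any earlier one. The case $t=0$ is the main update of Zhang et al., and the cases $t>0$ are their intermediate updates. The agents then execute part or all of the plan.

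## 3 A Single Comparison Path

**Issue with Following the Anchor Minimizers:** The original proof rewrites the right side of Eq. 1 in terms of the tuple $\mathcal C'$ of states that attain the minima $\ell_i(n)$. Its seven-line chain uses three claims about this tuple:

1. Its states were reached at their optimal constrained costs.
2. Its heuristic penalty equals $h_p(n)$.
3. For some open node, the cost of reaching $\mathcal C'$ plus $h^*(\mathcal C')$ is at most $h^*(\mathcal C^0)$.

The last two claims are delicate. The states in $\mathcal C'$ come from separate searches, so they need not share a timestep or avoid each other. A further four-line derivation then treats the intermediate updates. Our proof uses neither $\mathcal C'$ nor any of these claims.

### 3.1 Sketch of Proof of $w$-Admissibility

To bound a minimum from above, one does not need to know where it is attained. We fix *any* solution $\pi$ from $\mathcal C^0$ and evaluate the right side of Eq. 1 at an open node whose constraints $\pi$ satisfies.

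The low-level bounds of that node are at most the corresponding quantities for the first $W$ steps of $\pi$. Its forced penalties match $\pi^W$, simply because $\pi$ satisfies its constraints. Since $\pi^W$ is an actual configuration, the inductive hypothesis applies to it, and we get $U\le w\,c(\pi)$.

As $\pi$ was arbitrary, we may let it follow the returned plan for $t$ steps and then finish optimally. This bounds Eq. 2 for all $t$ at once. The formal proof is in Appendix B.1.

### 3.2 Sketch of Proof of Completeness

The groups change between iterations, so a termination argument needs one heuristic for the whole team. Zhang et al. do not say how overlapping penalties are combined. For completeness we use the *largest-sum rule*: both $h$ and $h_p(n)$ take the largest disjoint sum available to them. We make no claim about the cost of computing it.

Under this rule, an update lifts the team's heuristic at the start of a plan at least 1 above its previous value at the end of the plan. The heuristic is bounded, so it converges. If the agents always travel to the end of the plan, they eventually descend strictly in the limiting heuristic, which cannot continue forever. The formal proof is in Appendix B.2.

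## 4 A Deadlock under One-Step Execution

The last argument needs the agents to arrive at the configuration whose heuristic the update used. If they execute only one step, they may never get there.

Take a corridor of cells $0,1,\dots,W+2$, with one side cell attached to cell $W+1$. Agent $a$ starts at $0$ and has goal $W+2$. Agent $b$ starts at its own goal, cell $1$. For $W=2$ the map is:

```
            [ ]
[a] [b] [ ] [ ] [ ]
 0   1   2   3   4
```

The instance is solvable: $b$ walks to the side cell, $a$ walks to its goal, and $b$ returns. However, $b$ rests for free, so it is cheapest to delay any move by $b$ until the last step of the window. For $w$ close to 1, every returned plan does so. That last step is never executed, and its endpoint is never penalized. Appendix B.3 proves that the agents stay still forever if $W\ge2$ and $1\le w<(W+2)/(W+1)$.

At $w=1$ the planner is optimal. The example therefore also contradicts the remark of Veerapaneni et al. (2024) that the number of executed steps does not affect completeness. It does not apply to their solver SS-CBS, which has $W=1$.

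## 5 Conclusion

Comparing the planner's output with one fixed solution proves that DAG-ECBS keeps its heuristics $w$-admissible under both update rules. Completeness follows for whole-plan execution with the largest-sum rule. It can fail for one-step execution when $W\ge2$ and $w$ is close to 1. We have not settled completeness for other ways of combining overlapping penalties, or for one-step execution with $W\ge2$ and $w\ge(W+2)/(W+1)$.

## References

Barer, M.; Sharon, G.; Stern, R.; and Felner, A. 2014. Suboptimal Variants of the Conflict-Based Search Algorithm for the Multi-Agent Pathfinding Problem. In *SoCS*.

Hart, P. E.; Nilsson, N. J.; and Raphael, B. 1968. A Formal Basis for the Heuristic Determination of Minimum Cost Paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2): 100–107.

Ishida, T.; and Shimbo, M. 1996. Improving the Learning Efficiencies of Realtime Search. In *AAAI*.

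Koenig, S.; and Likhachev, M. 2006. Real-Time Adaptive A\*. In *AAMAS*, 281–288.

Korf, R. E. 1990. Real-Time Heuristic Search. *Artificial Intelligence*, 42: 189–211.

Li, J.; Zhang, R.; and Zardini, G. 2026. Certificate-Driven Closed-Loop Multi-Agent Path Finding with Inheritable Factorization. arXiv:2604.00428.

Liang, R.; et al. 2025. Real-Time LaCAM for Real-Time MAPF. arXiv:2504.06091.

Pearl, J.; and Kim, J. H. 1982. Studies in Semi-Admissible Heuristics. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4(4): 392–399.

Sharon, G.; Stern, R.; Felner, A.; and Sturtevant, N. R. 2015. Conflict-Based Search for Optimal Multi-Agent Pathfinding. *Artificial Intelligence*, 219: 40–66.

Thomas, D. W.; and Ruml, W. 2026. Learning, Commitment, and Completeness in Real-Time Heuristic Search. In *SoCS*. doi:10.1609/socs.v19i1.43085.

Veerapaneni, R.; Saleem, M. S.; Li, J.; and Likhachev, M. 2024. Windowed MAPF with Completeness Guarantees. arXiv:2410.01798.

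Zhang, T.; Veerapaneni, R.; Chan, S.-H.; Li, J.; and Likhachev, M. 2025. Dynamic Agent Grouping ECBS: Scaling Windowed Multi-Agent Path Finding with Completeness Guarantees. arXiv:2509.15381. Also in *AAAI* 2026, doi:10.1609/aaai.v40i35.40238. Our comparisons refer to the arXiv version.

## Appendix A: Quick Summary

**Recommended background readings:** The proofs need only Section 2. Barer et al. (2014) give background on ECBS, and Veerapaneni et al. (2024) give worked examples of heuristic conflicts.

### A.1 Intended Takeaways

1. Every solution $\pi$ from the current group configuration satisfies $U\le w\,c(\pi)$. This one inequality justifies both update rules.
2. The $w$-admissibility bound does not depend on how much of a plan is executed, but completeness does.

## Appendix B: Proofs

### B.1 Proof of $w$-Admissibility

**Theorem 1** (Zhang et al. 2025). *Let $w\ge1$ and $W\ge1$. Throughout any run of DAG-ECBS, every estimate of every group configuration $\mathcal C$ is at most $w\,h^*(\mathcal C)$. In particular, $h(\mathcal C)\le w\,h^*(\mathcal C)$.*

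*Proof.* A solution restricts to a solution of any subgroup, and costs add over agents. An estimate is a sum of penalty values on disjoint groups, plus $w\,h_i^{BD}$ for each remaining agent. It therefore suffices to show that each stored penalty $(X,p)$ has value at most $w\,h^*(X)$. We use induction over applications of Eq. 2.

**Base case.** No penalty is stored.

**Inductive step.** Consider an update that uses a group's plan $\mathcal C^{0:W}$. Let $\pi$ be any solution from $\mathcal C^0$. We follow $\pi$ through the search that produced the plan.

In a low-level search whose constraints $\pi$ satisfies, take the latest $s\le W$ such that $(\pi_i^s,s)$ has been reached with $g\le c(\pi_i^{0:s})$; time $0$ always qualifies. This state is in Anchor, since expanding it at its current cost would have made $s+1$ qualify. So the search never runs out of states, and

$$\ell_i\le c(\pi_i^{0:s})+h_i^{BD}(\pi_i^s)\le c(\pi_i^{0:W})+h_i^{BD}(\pi_i^W).\tag{3}$$

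In either kind of split, a collision-free path that satisfies the parent's constraints satisfies those of some child. For $\pi$, we have just seen that this child is not dropped. Descending from the root, we thus reach a node $n$ in Anchor whose constraints $\pi$ satisfies. Then

$$
\begin{aligned}
V&\le h_p(n)+w\sum_i\ell_i(n)\\
&\le w\,c(\pi^{0:W})+\big[\,w\,h^{BD}(\pi^W)+h_p(n)\,\big]\\
&\le w\,c(\pi).
\end{aligned}\tag{4}
$$

The first line is Eq. 1 and the second is Eq. 3. For the third, the penalties forced at $n$ match $\pi^W$, so the bracket is an estimate of $\pi^W$. By induction, it is at most $w$ times the cost of the rest of $\pi$.

Induction also gives $h(\mathcal C^0)\le w\,c(\pi)$, so $U\le w\,c(\pi)$. For the update at $\mathcal C^t$ we may assume $h^*(\mathcal C^t)<\infty$. Take $\pi$ to be $\mathcal C^{0:t}$ followed by an optimal solution from $\mathcal C^t$. This gives $U-w\,c(\mathcal C^{0:t})\le w\,h^*(\mathcal C^t)$. The other term in Eq. 2 obeys the same bound by induction. $\square$

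### B.2 Proof of Completeness

**Theorem 2.** *Let $w\ge1$ and $W\ge1$. Suppose DAG-ECBS uses the largest-sum rule and executes all $W$ steps of each plan. On a solvable instance, the agents reach their goals after finitely many iterations.*

*Proof.* Moves are reversible. Hence every reachable configuration of the team has a solution, and so does its restriction to any group.

**Each iteration returns a plan.** A low-level search can always select a state attaining $\ell_i$ while its Anchor is nonempty, because $w\ge1$. It terminates because there are finitely many paths of at most $W$ steps.

The descent in the proof of Theorem 1 shows that the high-level Anchor is never empty. A node attaining the minimum in Eq. 1 passes that test, as one sees by summing the low-level tests over its agents. If a node has no collision and all its matching penalties are forced, it is conflict-free under the largest-sum rule. So every selected node is returned or split. Each child gains a new constraint from a finite set, so Group-ECBS returns a plan. Finally, each merge reduces the number of groups, so merging stops.

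**There are finitely many iterations.** Suppose the goal is never reached. Let $X_k$ be the team's configuration and $h_k$ the heuristic at the start of iteration $k$. Under the largest-sum rule, Eq. 2 never lowers a penalty, so $h_{k+1}\ge h_k$.

Let $Gr$ range over the final groups of iteration $k$, and let $c_k\ge1$ be the total cost of their plans. Then

$$h_{k+1}(X_k)\;\ge\;\sum_{Gr}V_{Gr}\;=\;c_k+\sum_{Gr}h_k\big((X_{k+1})_{Gr}\big)\;\ge\;1+h_k(X_{k+1}).\tag{5}$$

The first inequality holds because the update gives each group an estimate of at least $V_{Gr}$, and these add up to an estimate for the team. The last holds because merging has stopped, so every penalty that matched $X_{k+1}$ during planning lies within one group.

By Theorem 1, $h_k$ increases to a finite limit $h_\infty$ on the finite set of reachable configurations. For all large $k$ we have $h_k>h_\infty-1$ on this set, and Eq. 5 gives $h_\infty(X_k)>h_\infty(X_{k+1})$. From then on no configuration repeats, which is impossible in a finite set. $\square$

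### B.3 Proof of Deadlock

**Proposition 3.** *Let $W\ge2$ and $1\le w<(W+2)/(W+1)$. If DAG-ECBS executes only the first step of each plan, no agent ever moves in the solvable instance of Section 4. This holds for every tie-breaking rule and every way of combining penalties.*

*Proof.* Write configurations as $(x_a,x_b)$. Let $S=(0,1)$ be the start and $d=W+2$ the goal of $a$. Within $W$ steps of $S$, neither agent can enter the side cell, so $x_a<x_b$. Consequently

$$h^{BD}(x_a,x_b)=(d-x_a)+(x_b-1)\ge d.$$

Agent $a$ cannot reach its goal in that time, so it pays $W$ in every plan.

We show by induction that each iteration begins at $S$, with no penalty stored on any configuration other than $S$. This holds initially. Suppose it holds for the current iteration.

First, the two agents end up in one group. If they stayed separate, Eq. 4 would give $V_b\le0$ and $V_a\le wd$. The first bound makes $b$ rest throughout. This keeps $a$ at cell $0$, so $V_a\ge W+wd$, a contradiction.

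Now let $\pi$ wait at $S$ for $W-1$ steps, move to $(1,2)$, and then complete a solution. Its first $W$ steps cost $W+1$. Also $h^{BD}(1,2)=d$, and no penalty matches $(1,2)$. The first two lines of Eq. 4 give

$$V\le w(W+1)+wd<W+2+wd.$$

Suppose the returned plan had $\mathcal C^t\ne S$ for some $0<t<W$. Since $x_a<x_b$, agent $b$ would be off its goal at time $t$. It would pay for the steps into and out of that time, giving $V\ge W+2+wd$, a contradiction.

Hence $\mathcal C^0=\dots=\mathcal C^{W-1}=S$. Eq. 2 updates only $S$, and since $W\ge2$, the executed step is a wait. This completes the induction. $\square$
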